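# Optimal real iterations for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized successive overrelaxation (GSOR) method treats the complex symmetric system $(W+iT)u=b$ with two real solves per iteration, and its convergence factor is known for the best relaxation parameter. In this paper we optimize over all linear combinations of real solves with the pencil $(W,T)$. We allow any finite union of intervals as a spectral enclosure, and any family of shifted systems with unrelated right-hand sides. For every sequence of solves, we determine the smallest worst-case residual up to a polynomial factor and give a short recurrence that attains it. For one system, the resulting convergence factor is strictly smaller than those of GSOR and preconditioned GSOR whenever the enclosure has a gap. Without a gap, the latter factor is shown to be unimprovable. Asymptotically, any fixed number of systems with distinct shifts needs no more solves with $W$ than the slowest one alone. Examples with explicit bounds illustrate the results.

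## 1 Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite, and put $S=W^{-1}T$. We study the system

$$(W+iT)u=b,\qquad u=x+iy,\quad b=p+iq, \tag{1}$$

and, more generally, the family

$$(T-z_jW)u_j=b_j,\qquad \operatorname{Im}z_j>0,\quad j=1,\dots,m. \tag{2}$$

The vectors $b_j\in\mathbb C^n$ are unrelated, and the shifts $z_j$ may be close or equal. Since $W+iT=i(T-iW)$, system (1) is the case $m=1$, $z_1=i$. Families of this kind occur in frequency sweeps and in Fourier methods for evolution equations.

Salkuyeh, Hezari and Edalatpour [1] proposed the following real iteration for (1).

**The GSOR iteration method.** *For $k=0,1,\dots$, solve*

$$\begin{cases}Wx^{(k+1)}=(1-\alpha)Wx^{(k)}+\alpha Ty^{(k)}+\alpha p,\\ Wy^{(k+1)}=(1-\alpha)Wy^{(k)}-\alpha Tx^{(k+1)}+\alpha q.\end{cases}$$

With $\rho=\rho(S)$, they proved that it converges exactly for $0<\alpha<2/(1+\rho)$, and that the best parameter and convergence factor are

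$$\alpha^*=\frac{2}{1+\sqrt{1+\rho^2}},\qquad 1-\alpha^*. \tag{3}$$

The preconditioned GSOR (PGSOR) method [2] first multiplies (1) by a complex scalar. For semidefinite $T$, this brings the factor below $3-2\sqrt2\approx0.172$. A two-parameter variant is given in [3], and other methods based on real solves are found in [4–7]. In these works the parameters are optimized within a prescribed scheme.

Freund [8] analysed minimal residual methods for complex shifts of a Hermitian matrix. For a single system, the connection between convergence and Green's functions is classical [9, 10]. Recent lower bounds on the number of matrix–vector products are given in [11, 12].

Shifted systems with a common right-hand side share a Krylov space [13]. For unrelated right-hand sides, Soodhalter [14] used block methods with recycling, and Appelö et al. [15] extracted several frequencies from one wave computation. The work closest to ours is that of Osborn [16], who produced a common residual for distinct shifts by Lagrange interpolation of the right-hand sides. We use his idea. Together with [8, 10], it already gives the attainability of the asymptotic factor below when the shifts are fixed and distinct and one matrix is factorized. However, interpolation of minimal degree can amplify the residual exponentially in $m$, and it fails for repeated shifts.

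In this paper we find the optimal residual uniformly over all families (2). Let $E$ enclose the spectrum of $S$, let $g$ be the Green's function of its complement, and put $z_{m+j}=\bar z_j$. Suppose that $N$ real solves are made with the matrices $T-\xi_kW$, where $\xi_k=\infty$ stands for $W$. Define $\Lambda\ge0$ as the largest number satisfying

$$\boxed{\ \sum_{l=1}^{2m}\min\{g(z_j,z_l),\Lambda\}\ \le\ \sum_{k=1}^Ng(z_j,\xi_k),\qquad j=1,\dots,m.\ } \tag{4}$$

We prove that the smallest worst-case residual is $e^{-\Lambda}$ up to a polynomial factor. To our knowledge this characterization is new. It strengthens (3) in three ways.

1. Optimality holds over a class containing the splitting methods above that use only the pencil $(W,T)$, together with their Krylov accelerations. Variable and indefinite real solves are allowed.
2. For (1), the optimal factor is found for every $E$. It is smaller than the PGSOR factor if $E$ has a gap. If $E$ is an interval, we do not improve the PGSOR factor, and we prove that no method in the class can.
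3. The result covers any number of systems. In Example 1, each additional system costs about one GSOR iteration.

Section 2 contains the method and the two main theorems. Examples follow in Section 3, and Section 4 concludes the paper.

## 2 The new method

Throughout, $E\subset\mathbb R$ is a finite union of disjoint nondegenerate compact intervals, and $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$. Residuals are measured by $\|r\|=(r^*W^{-1}r)^{1/2}$, and $|\cdot|$ denotes the Euclidean norm. The data of (2) are *admissible* if $\sigma(S)\subset E$ and $\|b_j\|\le1$ for all $j$.

The matrix $TW^{-1}$ is self-adjoint for this norm and is similar to $S$. Hence

$$\|L(TW^{-1})\|\le\|L\|_E:=\max_{t\in E}|L(t)|$$

for every rational function $L$ without poles on $E$.

**Definition 1.** An *$N$-solve method* computes real vectors $v_1,\dots,v_N$ from nonsingular real systems

$$(a_kW+a_k'T)v_k=d_k,\qquad d_k\in\operatorname{span}_{\mathbb R}\{\operatorname{Re}b_j,\ \operatorname{Im}b_j,\ Wv_s,\ Tv_s:\ j\le m,\ s<k\}.$$

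It returns complex linear combinations $\tilde u_1,\dots,\tilde u_m$ of these vectors. All scalars may depend on the data in any way. The *poles* of the method are $\xi_k=-a_k/a_k'\in\overline{\mathbb R}$, and its *residual* is $\max_j\|b_j-(T-z_jW)\tilde u_j\|$.

A solve with a complex right-hand side counts twice. For instance, $k$ iterations of GSOR or PGSOR from a zero initial guess form a $2k$-solve method.

We now construct our method. Choose poles $\xi_1,\dots,\xi_N\in\overline{\mathbb R}\setminus E$ and a point $\tau\in E$. Put

$$\ell_k(t)=1-\frac{t-\tau}{\xi_k-\tau},\qquad M_k=W\ell_k(S),$$

with $\ell_k=1$ if $\xi_k=\infty$. The matrix $M_k$ is a nonsingular real combination of $W$ and $T$. It is positive definite when $\xi_k$ lies outside the convex hull of $E$.

**The common real residual (CRR) method.** *Given complex coefficients $\gamma_{jk}$ and nonreal numbers $\zeta_1,\dots,\zeta_m$, let $f_k=2\operatorname{Re}\sum_{j=1}^m\gamma_{jk}b_j$ for $0\le k\le N$. Start from $r_0=f_0$ and $u_j^{(0)}=0$. For $k=1,\dots,N$, compute*

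$$\begin{cases}M_kv_k=r_{k-1},\\ r_k=(T-\tau W)v_k+f_k,\\ u_j^{(k)}=\big((\zeta_j-\tau)u_j^{(k-1)}-v_k\big)/\ell_k(\zeta_j),\qquad j=1,\dots,m.\end{cases} \tag{5}$$

*Return $\tilde u_j=u_j^{(N)}$.*

Each step has one real solve, whatever the value of $m$.

Let $\mathcal R=\{P/(\ell_1\cdots\ell_N):\deg P\le N\}$. This is the space of rational functions whose poles, counted with multiplicity, are among the $\xi_k$. Define

$$\varphi_k(t)=\frac{t-\tau}{\ell_k(t)},\qquad \Phi_k=\varphi_{k+1}\cdots\varphi_N,\qquad\Phi_N=1.$$

The function $\Phi_k$ vanishes to order exactly $N-k$ at $\tau$, so $\Phi_0,\dots,\Phi_N$ is a basis of $\mathcal R$. Choosing the coefficients therefore means choosing the functions $L_j=\sum_k\gamma_{jk}\Phi_k\in\mathcal R$.

**Lemma 1.** *Put $\zeta_{m+j}=\bar\zeta_j$, and suppose that $L_j(\zeta_l)=\delta_{jl}$ for $j\le m$ and $l\le2m$. Then, for admissible data,*

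$$b_j-(T-\zeta_jW)\tilde u_j=r_N\quad(j=1,\dots,m),\qquad\|r_N\|\le2\sum_{j=1}^m\|L_j\|_E.$$

*Proof.* By (5), $r_k=\varphi_k(TW^{-1})r_{k-1}+f_k$. Thus $r_N=2\operatorname{Re}\sum_jL_j(TW^{-1})b_j$, which gives the bound.

Fix $j$ and put $s_k=r_k+(T-\zeta_jW)u_j^{(k)}$. Applying the identity

$$\ell_k(\zeta_j)(T-\tau W)-(\zeta_j-\tau)M_k=T-\zeta_jW$$

to $v_k$, we obtain $s_k=\varphi_k(\zeta_j)s_{k-1}+f_k$. Since $s_0=f_0$ and the $\Phi_k$ have real coefficients,

$$s_N=\sum_k\Phi_k(\zeta_j)f_k=\sum_{l=1}^m\Big(L_l(\zeta_j)b_l+\overline{L_l(\bar\zeta_j)}\,\bar b_l\Big)=b_j.\qquad\square$$

To estimate the interpolants, we recall some potential theory [17]. Let $g(z,w)$ be the Green's function of $\overline{\mathbb C}\setminus E$, with $g(z,z)=+\infty$ and $g(z,w)=0$ for $w\in E$. It is symmetric, continuous in $w\ne z$, and invariant under conjugation of both arguments. It decreases when $E$ is enlarged.

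The harmonic measure $\omega_z$ is a probability measure on $E$ without atoms. If $F$ is rational and $z\notin E$ is neither a zero nor a pole of $F$, the Poisson–Jensen formula reads

$$\log|F(z)|=\int\log|F|\,d\omega_z+\sum_{F(w)=\infty}g(z,w)-\sum_{F(w)=0}g(z,w). \tag{6}$$

The sums run over $\overline{\mathbb C}$, with multiplicities. For $F(t)=t-w$, this gives

$$g(z,w)=h(z,w)-\log|z-w|,\qquad h(z,w)=\int\log|t-w|\,d\omega_z(t)+g(z,\infty). \tag{7}$$

The function $h$ is symmetric for $z,w\in\mathbb C\setminus E$.

The term $l=j$ in (4) equals $\Lambda$. Each left-hand side of (4) therefore increases continuously from $0$ to $\infty$. It follows that $\Lambda$ is well defined and that equality holds for at least one $j$.

Fix $\chi\ge2$ such that

$$m,\quad N,\quad |z_j|,\quad 1/\operatorname{Im}z_j,\quad \max_{t\in E}|t|\quad\text{are all at most }\chi,$$

and every interval of $E$ has length at least $1/\chi$. Put $\mathcal Z=\{z:|z|\le2\chi,\ |\operatorname{Im}z|\ge1/\chi\}$. The constants $C,C_1,C_2,C_3$ below are absolute.

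**Lemma 2.** *There are constants $C_1,C_2\ge2$ for which the following statements hold.*

*(a) $h(z,w)\le C_1\log\chi$ for $z,w\in\mathcal Z$.*

*(b) On each half-plane $\pm\operatorname{Im}z\ge1/\chi$, the function $h$ is $\chi$-Lipschitz in either argument, and $g(\cdot,\xi)$ is $2\chi$-Lipschitz for every $\xi\in\overline{\mathbb R}\setminus E$.*

*(c) $g(z,w)\le1/\chi$ if $z\in\mathcal Z$ and $\operatorname{dist}(w,E)\le\chi^{-C_2}$.*

*Proof.* Part (b) follows from (7) and symmetry, because $\log|t-\cdot|$ is $\chi$-Lipschitz on these half-planes for real $t$. The case $\xi=\infty$ follows by taking a limit.

Let $I$ be an interval of $E$, with midpoint $t_0$ and half-length $\beta\in[1/(2\chi),\chi]$. Then $g\le g_I$. Write $z=t_0+\frac\beta2(\hat z+1/\hat z)$ with $|\hat z|<1$, so that $g_I(z,\infty)=-\log|\hat z|$. The distances from $z$ to the endpoints of $I$ add up to $2\beta\cosh g_I(z,\infty)$. Hence

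$$\cosh g_I(z,\infty)\le1+\operatorname{dist}(z,I)/\beta. \tag{8}$$

Together with (7), this proves (a).

For (c), we may assume $w\notin E$. Take $I$ nearest to $w$. Since $|z-w|\le\beta|\hat z-\hat w|/|\hat z\hat w|$, we have

$$g_I(z,w)=\frac12\log\Big(1+\frac{(1-|\hat z|^2)(1-|\hat w|^2)}{|\hat z-\hat w|^2}\Big)\le\frac{\beta^2(|\hat z|^{-2}-1)(|\hat w|^{-2}-1)}{2|z-w|^2}.$$

Suppose that $d=\operatorname{dist}(w,E)\le1/(2\chi)$. Then $|z-w|\ge1/(2\chi)$. By (8), $|\hat z|^{-2}=O(\chi^4)$ and $|\hat w|^{-2}-1=O(\sqrt{\chi d})$. Thus $g(z,w)=O(\chi^9\sqrt d)$, and (c) follows. $\square$

The next lemma uses duality in the manner of Shapiro and Shields' proof of Carleson's interpolation theorem [18].

**Lemma 3.** *Put $C_3=C_1+C_2+7$. Let $\zeta_1,\dots,\zeta_{2m}\in\mathcal Z$ be distinct, and suppose that*

$$\sum_{k=1}^Ng(\zeta_j,\xi_k)-\sum_{l\ne j}g(\zeta_j,\zeta_l)\ge\Lambda'\ge C_3\log\chi,\qquad j=1,\dots,2m.$$

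*Then there are $L_j\in\mathcal R$ with $L_j(\zeta_l)=\delta_{jl}$ and $\|L_j\|_E\le\chi^{C_3}e^{-\Lambda'}$.*

*Proof.* Take $0\ne c\in\mathbb C^{2m}$. By the Hahn–Banach and Riesz theorems, there is a complex measure $\mu$ on $E$ such that

$$\sum_lc_lL(\zeta_l)=\int L\,d\mu\qquad(L\in\mathcal R), \tag{9}$$

and whose total variation $\|\mu\|$ is the norm of this functional on $(\mathcal R,\|\cdot\|_E)$. Define

$$H(\zeta)=\sum_l\frac{c_l}{\zeta-\zeta_l}-\int\frac{d\mu(t)}{\zeta-t}.$$

Apply (9) to the powers of $(t-\xi_k)^{-1}$ and of $t$ that belong to $\mathcal R$. This shows that $H$ vanishes at each $\xi_k$ to at least its multiplicity in the list of poles.

Let $\delta=\chi^{-C_2}$, and let $E'$ be the closed $\delta$-neighbourhood of $E$ in $\mathbb C$. Its complement is a regular domain. Denote its Green's function by $g'$, extended by zero when an argument is in $E'$. Lemma 2(c) and the maximum principle give

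$$g(\zeta_j,w)-1/\chi\le g'(\zeta_j,w)\le g(\zeta_j,w)\qquad(w\in\overline{\mathbb C}). \tag{10}$$

On $\partial E'$ we have $|H|\le K:=2\chi\|c\|_1+\|\mu\|/\delta$. The function

$$\log|H|+\sum_kg'(\cdot,\xi_k)-\sum_lg'(\cdot,\zeta_l)$$

extends subharmonically to $\overline{\mathbb C}\setminus E'$, so it is at most $\log K$. Let the argument tend to $\zeta_j$. Using (7), (10) and $N\le\chi$, we find

$$\log|c_j|\le\log K+1-\Lambda'+h(\zeta_j,\zeta_j).$$

By Lemma 2(a), summation over $j$ gives

$$\|c\|_1\le2e\chi^{C_1+1}e^{-\Lambda'}\big(2\chi\|c\|_1+\chi^{C_2}\|\mu\|\big).$$

The coefficient of $\|c\|_1$ on the right is at most $1/2$. Hence $\|\mu\|\ge\chi^{-C_3}e^{\Lambda'}\|c\|_1$.

The set $\{(L(\zeta_l))_l:L\in\mathcal R,\ \|L\|_E\le1\}$ is compact, convex and balanced, and its support function at $c$ is $\|\mu\|$. It therefore contains the polydisc of radius $\chi^{-C_3}e^{\Lambda'}$. This proves the lemma. $\square$

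Our last lemma supplies the spectrum of a test problem for the lower bound.

**Lemma 4.** *Fix $m$, $N$ and a nonreal point $z$. There is a finitely supported probability measure $\mu$ on $E$ such that*

$$\exp\int\log|P/Q|\,d\omega_z\le e^{1/(2m)}\Big(\int|P/Q|^2d\mu\Big)^{1/2}$$

*whenever $P$ is a $\mathbb C^{2m}$-valued polynomial of degree at most $N$, and $Q(t)=\prod_{k=1}^N(a_k+a_k't)$, with real $a_k,a_k'$, has no zero on the support of $\mu$.*

*Proof.* Choose finitely supported probability measures $\mu_s$ on $E$ converging weakly to $\omega_z$. Suppose that each has a counterexample $P_s/Q_s$. By homogeneity, we may normalize the coefficient vector of $P_s$, and that of each factor of $Q_s$, to unit length. Along a subsequence all these vectors converge, giving nonzero limits $P$ and $Q$.

By (6),

$$\int\log|a+a't|\,d\omega_z(t)=\log|a+a'z|+g(z,-a/a')-g(z,\infty),$$

which is continuous on the real circle $a^2+a'^2=1$. This and Fatou's lemma for the numerators give

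$$\limsup_s\ \exp\int\log|P_s/Q_s|\,d\omega_z\le\Gamma:=\exp\int\log|P/Q|\,d\omega_z\in(0,\infty).$$

On the other hand, for each $\eta>0$,

$$\liminf_s\int|P_s/Q_s|^2d\mu_s\ge\int\frac{|P|^2}{Q^2+\eta}\,d\omega_z.$$

As $\eta\downarrow0$, the right side tends to $\int|P/Q|^2d\omega_z$, which is at least $\Gamma^2$ by Jensen's inequality. We obtain $\Gamma\ge e^{1/(2m)}\Gamma$, a contradiction. $\square$

We can now state the convergence result.

**Theorem 1.** *Let $\xi_1,\dots,\xi_N\in\overline{\mathbb R}\setminus E$, and let $\Lambda$ be given by (4). There are parameters $\gamma_{jk}$ and $\zeta_j$, independent of $n$, $W$, $T$ and the right-hand sides, such that the CRR method satisfies*

$$\max_j\|b_j-(T-z_jW)\tilde u_j\|\le\chi^Ce^{-\Lambda}$$

*for all admissible data. No separation of the shifts is assumed.*

*Proof.* If $\Lambda<(C_3+2)\log\chi$, take all $\gamma_{jk}=0$. The residual is then at most $1$, which suffices. Assume from now on that $\Lambda\ge(C_3+2)\log\chi$.

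We first move the shifts apart. Number them so that $\operatorname{Im}z_1\le\dots\le\operatorname{Im}z_m$, and set

$$\eta=\chi^{C_1}e^{-\Lambda}\le\chi^{-9},\qquad\zeta_j=z_j+ij\eta,\qquad\zeta_{m+j}=\bar\zeta_j.$$

These points lie in $\mathcal Z$. The real parts are unchanged, and every vertical distance has grown by at least $\eta$. Thus

$$|\zeta_j-\zeta_l|\ge\max\{|z_j-z_l|,\eta\}\qquad(1\le j<l\le2m).$$

By (7) and Lemma 2(a,b), it follows that

$$g(\zeta_j,\zeta_l)\le\min\{g(z_j,z_l),\Lambda\}+2\chi m\eta\quad(l\ne j),\qquad g(\zeta_j,\xi_k)\ge g(z_j,\xi_k)-2\chi m\eta.$$

Inequality (4) also holds for $m<j\le2m$, by conjugation. Separating its term $l=j$, we get

$$\sum_kg(\zeta_j,\xi_k)-\sum_{l\ne j}g(\zeta_j,\zeta_l)\ge\Lambda-2\chi m\eta(N+2m)\ge\Lambda-1.$$

Choose the $L_j$ from Lemma 3 with $\Lambda'=\Lambda-1$. Lemma 1 gives

$$(T-\zeta_jW)\tilde u_j=b_j-r_N,\qquad\|r_N\|\le2em\chi^{C_3}e^{-\Lambda}.$$

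Since $W\tilde u_j=(TW^{-1}-\zeta_jI)^{-1}(b_j-r_N)$, we have $\|W\tilde u_j\|\le\chi(1+\|r_N\|)$. Therefore

$$\|b_j-(T-z_jW)\tilde u_j\|\le\|r_N\|+m\eta\chi(1+\|r_N\|)\le2\|r_N\|+\chi^2\eta\le\chi^Ce^{-\Lambda}.\qquad\square$$

The coefficients can be found by minimizing $\|L_j\|_E$ under the interpolation conditions. This is a convex problem in $N+1$ complex unknowns that does not involve the matrices.

The second theorem shows that the exponent $\Lambda$ is optimal.

**Theorem 2.** *For every $E$, $z_1,\dots,z_m$ and $N$, there are admissible data on which every $N$-solve method satisfies*

$$\max_j\|b_j-(T-z_jW)\tilde u_j\|>\frac{e^{-\Lambda}}{8m^{3/2}}.$$

*Here $\Lambda$ is given by (4) for the poles that the method uses on these data. The poles may lie anywhere in $\overline{\mathbb R}$, including $E$.*

*Proof.* Let $\mu_j$ be the measure of Lemma 4 for $z=z_j$. Write $\mu=\frac1m\sum_j\mu_j=\sum_s\pi_s\delta_{t_s}$ with $\pi_s>0$. Take

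$$W=I,\qquad T=I_{2m}\otimes\operatorname{diag}(t_s),\qquad b_j=\frac{e_j+ie_{m+j}}{\sqrt2}\otimes(\sqrt{\pi_s})_s,$$

and put $b_{m+j}=\bar b_j$. The data are admissible, and for any functions $F_l$ on the support of $\mu$,

$$\Big\|\sum_{l=1}^{2m}F_l(T)b_l\Big\|^2=\int\sum_{l=1}^{2m}|F_l|^2d\mu. \tag{11}$$

Run an $N$-solve method on these data, and let $\varepsilon$ be its residual. Put $\tilde u_{m+j}=\overline{\tilde u_j}$. These vectors are also combinations of the real vectors $v_k$, and the conjugate systems have the same residual norms.

By Definition 1, $v_k=\sum_lV_{kl}(T)b_l$ with $V(t)=M(t)^{-1}B$. Here $B$ is a constant $N\times2m$ matrix, and $M(t)$ is lower triangular with affine entries and diagonal $a_k+a_k't$. Write $\tilde u_l=\sum_kG_{lk}v_k$, and define

$$Q=\det M,\qquad Z=\operatorname{diag}(z_1,\dots,z_{2m}),\qquad Y=(tI-Z)GM^{-1}B,\qquad R=I-Y.$$

The residual of system $l$ is $\sum_sR_{ls}(T)b_s$. Put $\varepsilon'=\sqrt m\,\varepsilon$. By (11) and $\mu_j\le m\mu$, the rows $R_l$ and $Y_l$ satisfy

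$$\|R_l\|_{L^2(\mu_j)}\le\varepsilon',\qquad\|Y_l\|_{L^2(\mu_j)}\le1+\varepsilon'. \tag{12}$$

By Cramer's rule, each of these rows has the form $P/Q$ required in Lemma 4.

For $J\subset\{1,\dots,2m\}$, let $\psi_J$ be the determinant whose $l$th row is $R_l$ for $l\in J$ and $Y_l$ otherwise. Since $R+Y=I$, multilinearity gives

$$\sum_J\psi_J\equiv1. \tag{13}$$

If $\Delta$ is the diagonal indicator matrix of $J$, the Schur complement formula yields

$$Q\psi_J=\det\begin{pmatrix}M(t)&B\\-(I-2\Delta)(tI-Z)G&\Delta\end{pmatrix}.$$

Only the first $N$ columns depend on $t$, and they are affine in $t$. So $Q\psi_J$ is a polynomial of degree at most $N$, and the poles of $\psi_J$ are among the $\xi_k$, with multiplicities. For $l\notin J$, row $N+l$ is divisible by $t-z_l$. Thus $\prod_{l\notin J}(t-z_l)$ divides $Q\psi_J$, while $Q(z_l)\ne0$ because $z_l$ is not real.

Hadamard's inequality, Lemma 4 and (12) give

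$$\exp\int\log|\psi_J|\,d\omega_{z_j}\le e\,(\varepsilon')^{|J|}(1+\varepsilon')^{2m-|J|}.$$

Hence, by (6),

$$|\psi_J(z_j)|\le\exp\Big(1+\sum_kg(z_j,\xi_k)\Big)(\varepsilon')^{|J|}\prod_{l\notin J}(1+\varepsilon')e^{-g(z_j,z_l)}.$$

This inequality is trivial if $\psi_J(z_j)=0$, which includes the case that $z_l=z_j$ for some $l\notin J$. Summing over $J$ and using (13), we obtain

$$1\le\exp\Big(1+\sum_kg(z_j,\xi_k)\Big)\prod_{l=1}^{2m}\Big(\varepsilon'+(1+\varepsilon')e^{-g(z_j,z_l)}\Big). \tag{14}$$

Choose $j$ for which (4) is an equality, and put $X=\varepsilon'e^\Lambda$. Distribute $\exp\sum_kg(z_j,\xi_k)$ over the product in (14) by multiplying the $l$th factor by $\exp\min\{g(z_j,z_l),\Lambda\}$. The factor $l=j$ becomes $X$. Every other factor is at most $X+1+\varepsilon'\le1+2X$. Thus

$$1\le eX(1+2X)^{2m-1}\le Xe^{1+4mX}.$$

If $X\le1/(8m)$, the right side is at most $e^{3/2}/8<1$. Therefore $X>1/(8m)$, which is the assertion. $\square$

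**Corollary 1.** *Fix $E$, the shifts, and a set $\Xi\subset\overline{\mathbb R}$ of permitted poles with $\Xi\not\subset E$. Let $m_j$ be the number of indices $l\le m$ with $z_l=z_j$. Let $\varepsilon_N$ be the infimum of the worst-case residual over all $N$-solve methods with poles in $\Xi$. Then*

$$\lim_{N\to\infty}\varepsilon_N^{1/N}=e^{-\kappa},\qquad\kappa=\sup_\nu\ \min_{j\le m}\frac1{m_j}\int g(z_j,\xi)\,d\nu(\xi),$$

*where $\nu$ ranges over the finitely supported probability measures on $\Xi$.*

*Proof.* The left side of (4) lies between $m_j\Lambda$ and $m_j\Lambda+O(1)$. Uniformly in the poles, this gives

$$\Lambda=\min_j\frac1{m_j}\sum_kg(z_j,\xi_k)+O(1).$$

Theorem 2 now gives the lower bound. For the upper bound, mass on $E$ contributes nothing to $\kappa$, so we may take $\nu$ supported off $E$. Choose poles whose relative frequencies tend to $\nu$, and apply Theorem 1 with $\chi=N$ for large $N$. $\square$

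For distinct shifts and $\Xi=\{\infty\}$, we have $\kappa=\min_jg(z_j,\infty)$. The whole family then converges at the rate of its slowest member.

**Corollary 2.** *Let $m=1$. The optimal convergence factor per two real solves is*

$$\exp\Big(-2\sup_{\xi\in\Xi}g(z_1,\xi)\Big).$$

*Suppose that $\Xi$ contains every point outside the convex hull of $E$, and let $\vartheta$ be the angle subtended by this hull at $z_1$. Then the factor is at most $\tan^2(\vartheta/4)$, with equality if and only if $E$ is an interval.*

*Proof.* The first statement is Corollary 1. A real Möbius map takes $z_1$ to $i$ and the hull to $[-\rho',\rho']$, where $\rho'=\tan(\vartheta/2)$. In the disc coordinate of Lemma 2, the point $i$ becomes $-is$ with $s=\tan(\vartheta/4)$. A pole outside the hull becomes a number $a\in(-1,1)$. For the Green's function $g_0$ of the hull, we get

$$e^{-2g_0(z_1,\xi)}=\frac{s^2+a^2}{1+a^2s^2}\ge s^2,$$

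with equality at $a=0$. This settles the case of an interval, since $g_0$ vanishes at poles inside it.

If $E$ has a gap, then $g(z_1,\cdot)-g_0(z_1,\cdot)$ is harmonic and nonnegative outside the hull, with positive boundary values on the gap. It is therefore positive, and the factor is strictly below $s^2$. $\square$

For (1) with $E=[-\rho,\rho]$, we have $\tan^2(\vartheta/4)=1-\alpha^*$. Thus (3) is optimal among all methods of Definition 1. For an interval $E\subset[0,\infty)$, the value $\tan^2(\vartheta/4)$ is the PGSOR factor of [2]. It tends to $3-2\sqrt2$ as $E$ exhausts $[0,\infty)$, so the constant $0.172$ cannot be lowered in this class.

For (1) and $\Xi=\{\infty\}$, the optimal factor can also be reached without knowing $E$. After solving $Wv=q$, the approximation $iv$ has the real residual $p+Tv$. The minimal residual method of [8], preconditioned by $W$ and started there, then needs one real solve per step. By the classical estimate [10], its factor per step is at most $e^{-g(i,\infty)}$.

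## 3 Numerical examples

The figures in this section are evaluations of proved bounds. No machine experiments are reported.

**Example 1.** Let $E=[-\rho,\rho]$, and use only solves with $W$. Consider the frequency sweep

$$z_j=\sqrt{1+\rho^2}\cos\theta_j+i\sin\theta_j,\qquad\theta_j=\frac{(2j-1)\pi}{2m},\quad j=1,\dots,m.$$

For $m=1$, this is (1). Put $\delta=\operatorname{arcsinh}(1/\rho)$, so that $e^{-2\delta}=1-\alpha^*$. Then $x_j=z_j/\rho=\cos\phi_j$ with $\phi_j=\theta_j-i\delta$.

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. The points $x_j$ and their conjugates are the zeros of $\mathcal T_{2m}(x)+\cosh2m\delta$. For $N\ge2m$, put $k=N-2m+1$, $\zeta_j=z_j$ and

$$L_j(\rho x)=\frac{\mathcal T_{2m}(x)+\cosh2m\delta}{(x-x_j)\mathcal T_{2m}'(x_j)}\cdot\frac{\mathcal T_k(x)}{\mathcal T_k(x_j)}.$$

We have $|\mathcal T'_{2m}(x_j)|=2m\sinh(2m\delta)/|\sin\phi_j|$ and $|\mathcal T_k(x_j)|\ge\sinh k\delta$. For $x=\cos\psi\in[-1,1]$,

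$$\Big|\frac{\sin\phi_j}{x-x_j}\Big|=\frac12\Big|\cot\frac{\phi_j+\psi}2+\cot\frac{\phi_j-\psi}2\Big|\le\coth\frac\delta2.$$

Lemma 1 therefore bounds the residual of the CRR method by

$$\frac{\coth(m\delta)\coth(\delta/2)}{\sinh((N-2m+1)\delta)}. \tag{15}$$

At fixed accuracy, the number of solves required by (15) grows by at most two with each additional system.

For comparison, suppose that the systems are solved one at a time. The angle subtended by $E$ at $z_j$ satisfies $\tan(\vartheta_j/2)=\rho\sin\theta_j$. By the proof of Corollary 2, every real pole satisfies

$$g(z_j,\xi)\le\operatorname{arcsinh}\frac1{\rho\sin\theta_j}\le\frac1{\rho\sin\theta_j}.$$

Theorem 2 shows that system $j$ alone needs more than $\rho\sin\theta_j\log(1/(8\varepsilon))$ solves in the worst case to reach the residual $\varepsilon$. These counts add up to $\rho\log(1/(8\varepsilon))/\sin(\pi/(2m))$. Table 1 compares the two approaches.

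**Table 1.** Real solves for $\rho=100$ and $\varepsilon=10^{-6}$.

| Method | $m=100$ | $m=1000$ | $m=10000$ |
|---|---|---|---|
| Separate solution (e.g. by PGSOR), sum of worst-case counts | $>74\,700$ | $>747\,000$ | $>7\,470\,000$ |
| CRR, sufficient by (15) | $2207$ | $3980$ | $21\,980$ |

**Example 2.** Consider (1) with $E=[-\rho,-\rho/2]\cup[0,\rho/2]$ and large $\rho$. This set is the preimage of $[-1,1]$ under $t\mapsto1-4t(t+\rho/2)/\rho^2$. Hence

$$2g(i,\infty)=\operatorname{Re}\operatorname{arccosh}\Big(1+\frac4{\rho^2}-\frac{2i}\rho\Big)=\sqrt{2/\rho}+O(\rho^{-3/2}).$$

Using only $W$, the optimal factor per two real solves is $1-\sqrt{2/\rho}+O(1/\rho)$. The GSOR factor is $1-2/\rho+O(\rho^{-2})$, and the best scalar preconditioning changes it to $1-3/\rho+O(\rho^{-2})$. The classical Krylov bound with complex right-hand sides has the same order as the optimum, but requires twice as many real solves.

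## 4 Conclusion

We have extended the optimal convergence factor of GSOR to an optimality theorem for methods built from real solves with the pencil $(W,T)$. Condition (4) determines the best residual, up to a polynomial factor, for every finite union of intervals, every sequence of real poles and every family of nonreal shifts. The CRR method attains it with one real solve per step.

The results count solves and assume exact arithmetic. Each CRR step also needs a product with $T-\tau W$ and $O(mn)$ operations for vector updates, which may dominate when $m$ is large. The lower bound concerns the class in Definition 1, with no restriction on the dimension $n$. A rounding error analysis and the sharp polynomial factor remain open.
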